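\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.8cm,right=2.8cm,top=2.4cm,bottom=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{question}{Question}

\newcommand{\dFS}{\mathrm{dim}_{\mathrm{FS}}}
\newcommand{\dPD}{\mathrm{dim}_{\mathrm{PD}}}
\newcommand{\dH}{\mathrm{dim}_{\mathrm{H}}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}

\title{Pushdown and Finite-State Dimension in All Integer Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which finite-state dimensions and deterministic pushdown dimensions a real number can have in all integer bases at once. There is a number with finite-state dimension $d_b$ and pushdown dimension $p_b$ in every base $b\ge2$ if and only if $0\le d_b/2\le p_b\le d_b\le1$ for all $b$ and multiplicatively dependent bases receive the same pair. When such numbers exist, they form a set of Hausdorff dimension $\inf_b p_b$. In particular, for every real $d\in[0,1]$, a single number has finite-state dimension $d$ and pushdown dimension exactly $d/2$ in every base, and some absolutely normal number has pushdown dimension $1/2$ in every base. Doty and Nichols had obtained the upper bound $d/2$ in base $2$ for rational $0<d<1$. Our main tool is a pushdown version of the Cassels--Schmidt theorem on normal numbers in Cantor sets.
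\end{abstract}

\section{Introduction}

Lutz \cite{lutz} recast Hausdorff dimension \cite{hausdorff} in terms of betting: a set of sequences has small dimension when one gambler can become rich quickly on all of its members. If the gambler must be a machine of a given kind, the same definition measures how unpredictable a single sequence is to such machines. Finite automata give the finite-state dimension $\dFS$ of Dai, Lathrop, Lutz and Mayordomo \cite{fsd}, which equals $1$ exactly on the normal sequences \cite{schnorr-stimm,bhv}. Deterministic pushdown automata give the pushdown dimension $\dPD$ \cite{nichols,dn}, which never exceeds $\dFS$.

Doty and Nichols \cite{dn} separated the two notions. For each rational $0<d<1$ they gave a binary sequence with finite-state dimension $d$ and pushdown dimension at most $d/2$. They asked whether a normal sequence can have pushdown dimension below $1$, and whether the factor $1/2$ can be lowered. Albert, Mayordomo and Moser \cite{amm} later obtained pushdown dimension at most $1/2$ together with finite-state dimension arbitrarily close to $1$; see \cite{mmp} for compressors. Carton and Perifel \cite{cp} showed that a deterministic pushdown transducer compresses some normal sequences over sufficiently large alphabets. A related separation for predictors appears in \cite{cfbm}.

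Each of these results concerns one alphabet. A real number $x$, however, has an expansion in every integer base $b\ge2$, and hence dimensions $\dFS^{b}(x)$ and $\dPD^{b}(x)$ for every $b$. Schmidt \cite{schmidt62} showed that normality can be prescribed freely in multiplicatively independent bases. Nandakumar and Pulari \cite{np} did the same for rational finite-state dimensions in $(0,1]$.

We describe completely how the two dimensions can behave across bases. Theorem~\ref{thm-main} states that some $x$ satisfies $\dFS^{b}(x)=d_b$ and $\dPD^{b}(x)=p_b$ for all $b\ge2$ if and only if
\[
0\le \tfrac12 d_b\le p_b\le d_b\le 1\quad\text{for all }b,
\]
and $(d_a,p_a)=(d_b,p_b)$ whenever $\log a/\log b$ is rational. In that case the set of such $x$ has Hausdorff dimension $\inf_b p_b$. Thus the separation of Doty and Nichols holds with equality, for every real $d\in[0,1]$, and in all bases simultaneously. Moreover, the advantage that a stack gives in one base says nothing about its advantage in an independent base. For example, an absolutely normal number can have pushdown dimension $1/2$ in base $2$ and $1$ in base $3$. Read in a single base, the theorem answers the first question of \cite{dn} positively and the second negatively. Our existence proof is probabilistic, whereas the examples in \cite{dn,np} are explicit.

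The main difficulty is to show that structure planted in one base is useless to pushdown gamblers in another. Cassels \cite{cassels} and Schmidt \cite{schmidt60} proved that almost every point of the middle-third Cantor set is normal in every base that is not a power of $3$; see \cite{host,hs} for generalizations. Normality is not enough here, because a stack can halve the dimension of a normal sequence. Nor can we argue that the digits defeat all gamblers, because the numbers may lie in a set of small Hausdorff dimension. Theorem~\ref{thm-indep} supplies the missing lower bound. Its analytic part follows the martingale and random-scaling method of Hochman and Shmerkin \cite{hs} and Hochman \cite{hochman}. Its combinatorial part finds a time scale at which almost everything the gambler takes from its stack is either very recent or very old.

Section~\ref{prelim} fixes notation and Section~\ref{dimension} defines the dimensions. Section~\ref{versus} states the steps of the argument and ends with the main theorem. Section~\ref{conclusion} raises two questions. Proofs are collected in the appendix.

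\section{Preliminaries}
\label{prelim}

Logarithms are to base $2$. Alphabets are finite, and input alphabets have at least two characters. We write $\lambda$ for the empty string and $\overline w$ for the reverse of $w$. For a sequence or string $S$, the prefix of length $n$ is $S_n$, the characters in positions $s+1,\dots,t$ form the string $S(s,t]$, and $S[h+1..]$ is what remains after the first $h$ characters are deleted.

A \emph{base} is an integer $b\ge2$, and $\Sigma_b=\{0,\dots,b-1\}$. For $x\in[0,1)$, the sequence $x^{(b)}\in\Sigma_b^\infty$ has $n$th digit $\lfloor b^nx\rfloor\bmod b$. The \emph{interval of} $w\in\Sigma_b^*$ is $[0.w,\,0.w+b^{-|w|})$. Bases $a$ and $b$ are \emph{(multiplicatively) dependent} if $\log a/\log b$ is rational, and \emph{independent} otherwise. Let $\B$ be the set of bases that are not perfect powers. Every base is a power of exactly one member of $\B$, and distinct members of $\B$ are independent.

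A sequence over $\Sigma$ is \emph{normal} if each string $w$ occurs in it with limiting frequency $|\Sigma|^{-|w|}$. The number $x$ is \emph{absolutely normal} if $x^{(b)}$ is normal for every base $b$.

A \emph{subprobability} is a nonnegative function on a countable set whose values sum to at most $1$. If $V$ has distribution $\nu$ on a finite set and $R$ is a subprobability on that set, then the inequalities of Gibbs and Jensen give
\begin{equation}
\E[-\log R(V)]\ \ge\ \E[-\log\nu(V)]\ \ge\ -\log\sum_v\nu(v)^2 .
\label{eq-gibbs}
\end{equation}
We also use two classical facts.
\begin{itemize}
\item \emph{Azuma's inequality} \cite{azuma}. If $X_1,\dots,X_M$ are martingale differences with $|X_i|\le B$, and $T>0$, then $\Pr[\sum_iX_i\le-T]\le\exp(-T^2/(2MB^2))$.
\item \emph{Equidistribution of rotations} \cite{kn}. If $\alpha$ is irrational and $g$ is a step function on $[0,1)$, then $\frac1M\sum_{i<M}g((\varphi+i\alpha)\bmod1)$ tends to $\int_0^1g$, uniformly in $\varphi$.
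\end{itemize}

\section{Dimension}
\label{dimension}

\subsection{Hausdorff dimension}

For $X\subseteq[0,1)$, the Hausdorff dimension $\dH(X)$ is the infimum of the $\alpha>0$ for which $X$ has countable covers by intervals $J_i$ with $\sum_i|J_i|^\alpha$ arbitrarily small. The dimension of a countable union is the supremum of the dimensions of its members. The \emph{mass distribution principle} says that $\dH(X)\ge\alpha$ if some Borel probability measure $\mu$ has $\mu(X)=1$ and $\mu(J)\le|J|^\alpha$ for all sufficiently short intervals $J$. See \cite{falconer} for both facts.

\subsection{Finite-state and pushdown dimension}

We use the model of \cite{dn}.

\begin{definition}[gamblers]
A \emph{pushdown gambler} (PDG) is a tuple $P=(Q,\Sigma,\Gamma,\delta,\beta,q_{\mathrm{in}},z)$. It has a finite state set $Q$ with start state $q_{\mathrm{in}}$, an input alphabet $\Sigma$, and a stack alphabet $\Gamma$ with bottom symbol $z$. Its other components are
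\begin{itemize}
\item a partial transition function $\delta:Q\times\Gamma\times(\Sigma\cup\{\lambda\})\to Q\times\Gamma^*$, which gives the next state and the string that replaces the top symbol;
\item a betting function $\beta$, which assigns to each $(q,\gamma)\in Q\times\Gamma$ a rational probability measure on $\Sigma$.
\end{itemize}
If $\delta(q,\gamma,\lambda)$ is defined, then no other transition from $(q,\gamma)$ is defined. A string that replaces $z$ must end in $z$. A \emph{finite-state gambler} (FSG) is a PDG that has no $\lambda$-transitions and never changes its stack.
\end{definition}

A \emph{configuration} is a pair $(q,\sigma)\in Q\times\Gamma^*$, with the top of the stack on the left. It is \emph{stable} if $\sigma\neq\lambda$ and no $\lambda$-transition applies. The \emph{run} from $(q,\sigma)$ on a string $w$ first follows $\lambda$-transitions to a stable configuration. Then, for each character of $w$, it bets according to $\beta$, reads the character, and follows $\lambda$-transitions to the next stable configuration. The run \emph{fails} if it needs an undefined transition, empties the stack, or makes infinitely many $\lambda$-transitions.

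Let $\pi_{q,\sigma}(w)$ be the product of the bets placed on the characters of $w$, or $0$ if the run fails. For each $n$, this is a subprobability on $\Sigma^n$. Put $\pi_P=\pi_{q_{\mathrm{in}},z}$. The \emph{$s$-gale} of $P$ is the function $w\mapsto|\Sigma|^{s|w|}\pi_P(w)$.

\begin{definition}[dimensions]
For $S\in\Sigma^\infty$, $\dPD(S)$ is the infimum of the $s\ge0$ for which the $s$-gale of some PDG is unbounded on the prefixes of $S$. Using FSGs instead defines $\dFS(S)$. For $x\in[0,1)$, put $\dPD^b(x)=\dPD(x^{(b)})$ and $\dFS^b(x)=\dFS(x^{(b)})$.
\end{definition}

When $S$ is understood, the \emph{loss} of $P$ on the positions $(s,t]$ is
\[
\loss_P(s,t]=-\log\frac{\pi_P(S_t)}{\pi_P(S_s)},
\]
taken to be $\infty$ if $\pi_P(S_t)=0$. Loss is nonnegative and additive over adjacent intervals. Directly from the definition,
\begin{equation}
\dPD(S)=\inf_P\ \liminf_{n\to\infty}\frac{\loss_P(0,n]}{n\log|\Sigma|},
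\label{eq-loss}
\end{equation}
and likewise for $\dFS$ with the infimum over FSGs. In particular $0\le\dPD(S)\le\dFS(S)\le1$. Up to renaming, there are only countably many gamblers. Recall that $S$ is normal if and only if $\dFS(S)=1$ \cite{schnorr-stimm,bhv}.

\subsection{The cells of the stack}

A \emph{step} takes a PDG from one stable configuration to the next and reads one character. A step may remove arbitrarily many symbols, but it cannot add many.

\begin{lemma}
\label{lem-step}
For each PDG there is an integer $c\ge1$ with the following property. Every step can be written as $(q,v\sigma')\to(q',u\sigma')$, with $v\ne\lambda$ and $1\le|u|\le c$, in such a way that the same character takes $(q,v\sigma'')$ to $(q',u\sigma'')$ for every $\sigma''\in\Gamma^*$.
\end{lemma}

Consider the run of $P$ on $S$, for as long as it does not fail. Let $(q_t,\sigma_t)$ be the stable configuration reached after $S_t$, and enlarge $c$ so that $|\sigma_0|\le c$. We view a stack as a pile of \emph{cells}, each holding one symbol. The cells of $\sigma_0$ are \emph{born} at time $0$. In step $t$, the cells holding $v$ \emph{die} and new cells holding $u$ are born. The \emph{lifetime} of a cell that dies is its time of death minus its time of birth. Induction on $t$, using Lemma~\ref{lem-step}, gives two properties.
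\begin{itemize}
\item[(C1)] At most $c$ cells are born at any one time. A cell that lies above another was born no earlier and dies no later.
\item[(C2)] Let $s<t$. The cells of $\sigma_s$ that die in $(s,t]$ form a prefix $v$ of $\sigma_s=v\sigma'$, and $\sigma_t=u\sigma'$, where the cells of $u$ were born in $(s,t]$. For every $\sigma''$, the run from $(q_s,v\sigma'')$ on $S(s,t]$ places the same bets as the true run and ends in $(q_t,u\sigma'')$.
\end{itemize}

\section{Finite-state versus pushdown dimension across bases}
\label{versus}

\subsection{Two constraints}

The first constraint ties together dependent bases. Its finite-state half is already in \cite{dn}.

\begin{lemma}
\label{lem-power}
For every $x\in[0,1)$, base $a$ and integer $j\ge1$, we have $\dFS^{a^j}(x)=\dFS^a(x)$ and $\dPD^{a^j}(x)=\dPD^a(x)$.
\end{lemma}

The second constraint holds within each base. An FSG can imitate a PDG on a block of input by guessing the part of the stack that the block uses. Since a cell dies only once, all the guesses together cost little more than the total loss of the PDG.

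\begin{lemma}
\label{lem-half}
For every $S\in\Sigma^\infty$, $\dPD(S)\ge\frac12\dFS(S)$.
\end{lemma}

\subsection{Pushdown gambling in an independent base}

\begin{definition}[$D$-distributed number]
Let $D\subseteq\Sigma_a^m$ with $|D|\ge2$. Let $0\le e<f\le\infty$, where $m$ divides $f-e$ if $f$ is finite. A random number $x\in[0,1)$ is \emph{$D$-distributed on $(e,f]$} if the successive blocks of length $m$ in $x^{(a)}(e,f]$ are uniform on $D$, mutually independent, and jointly independent of the first $e$ digits. Nothing is assumed about the digits after position $f$.
\end{definition}

The next theorem says that, over the corresponding positions in an independent base, a PDG does almost no better than by betting uniformly.

\begin{theorem}
\label{thm-indep}
Each PDG $P$ has a constant $C_P$, depending only on $P$, for which the following holds. Let $a,b$ be independent bases, let $D\subseteq\Sigma_a^m$ with $|D|\ge2$, and let $r\ge1$ be an integer. There are $n_0$ and $\eta>0$, depending only on $a,b,D,r$, such that
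\[
\Pr\Big[\loss_P(s,n]<(n-s)\log b-\frac{C_P\,n}{r}\Big]\le2^{-\eta n}
\]
whenever $P$ is a PDG over $\Sigma_b$ run on $x^{(b)}$, the number $x$ is $D$-distributed on $(e,f]$, and the integers $s,n$ satisfy $n\ge n_0$ and $a^e\le b^s\le b^n\le a^f$.
\end{theorem}

Taking $e=s=0$ and $f=\infty$, and applying the Borel--Cantelli lemma for each $P$ and $r$, strengthens the theorem of Cassels and Schmidt.

\begin{corollary}
Let $D\subseteq\Sigma_a^m$ with $|D|\ge2$, and let the base-$a$ expansion of $x$ consist of independent uniform blocks from $D$. Then almost surely $\dPD^b(x)=1$ for every base $b$ independent of $a$.
\end{corollary}

\subsection{Mirrored blocks}

As in \cite{dn}, the stack gains its advantage from strings that are followed by their reverses.

\begin{definition}[mirror set]
For positive integers $m_0,m_1,m_2$, the \emph{mirror set} in base $a$ with these parameters is
\[
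D=\{\,0^{m_0}\,u\,w\,\overline w\ :\ u\in\Sigma_a^{m_1},\ w\in\Sigma_a^{m_2}\,\}.
\]
Its strings have length $m=m_0+m_1+2m_2$. Put
\[
d(D)=\frac{m_1+2m_2}{m},\qquad p(D)=\frac{m_1+m_2}{m},
\]
so that $|D|=a^{p(D)m}$.
\end{definition}

The next two lemmas show that, when the parameters are large and suitably divisible, $d(D)$ and $p(D)$ are close to the best loss rates of FSGs and PDGs on random blocks from $D$.

\begin{lemma}
\label{lem-own}
Let $D\subseteq\Sigma_a^m$ be a mirror set, let $x$ be $D$-distributed on $(e,f]$, let $e\le n\le f$, and let $\varepsilon>0$. On $x^{(a)}$, every PDG $P$ and every FSG $G$ with state set $Q$ satisfy
\begin{align*}
\Pr\big[\loss_P(e,n]<p(D)(n-e-m)\log a-\varepsilon n\big]&\le2^{-\varepsilon n},\\
\Pr\big[\loss_G(e,n]<d(D)(n-e-m)\log a-\tfrac{2n}{m}\log|Q|-2\varepsilon n\big]&\le2\cdot2^{-\varepsilon n}.
\end{align*}
\end{lemma}

The gambler of \cite{dn} finds the middle of $w\overline w$ by means of a reserved marker, which rules out normality. We use instead the cancellation rule of Carton and Perifel \cite{cp}, applied to strings of $h$ digits at a time.

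\begin{lemma}
\label{lem-upper}
For every base $a$ and integer $h\ge1$ there are an FSG $G_h$ and a PDG $P_h$ over $\Sigma_a$ with the following property. Suppose that $S(e,f]$ is a finite concatenation of strings from a mirror set $D$, and that $h$ divides $e$ and the three parameters of $D$. Then, on $S$,
\[
\loss_{G_h}(0,f]\le(e+d(D)f)\log a+\frac{2f}{h},\qquad
\loss_{P_h}(0,f]\le(e+p(D)f)\log a+\frac{2f}{h}.
\]
\end{lemma}

\subsection{A number that alternates between bases}
\label{construction}

\begin{definition}[admissible family]
A family of real pairs $(d_b,p_b)_{b\ge2}$ is \emph{admissible} if $0\le d_b/2\le p_b\le d_b\le1$ for every base $b$, and $(d_a,p_a)=(d_b,p_b)$ whenever $a$ and $b$ are dependent.
\end{definition}

Fix an admissible family. We build a random number in stages, each of which writes digits in one base. This scheme goes back to Schmidt \cite{schmidt62} and is also used in \cite{bs,np}.

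Let $a_1,a_2,\ldots$ be a sequence in $\B$ in which every member of $\B$ occurs infinitely often. For each $k$, choose a mirror set $D_k$ in base $a_k$ whose parameters are multiples of $k!$ and which satisfies
\begin{equation}
|d(D_k)-d_{a_k}|\le1/k,\qquad|p(D_k)-p_{a_k}|\le1/k.
\label{eq-approx}
\end{equation}
To see that this is possible, write $(d,p)=(d_{a_k},p_{a_k})$. The real parameters $(1-d,\ 2p-d,\ d-p)$ are nonnegative, and they give $m=1$ and the exact values $d$ and $p$. Approximate them by positive rationals and multiply by a suitable integer. Let $l_k\ge k!$ be the length of the strings in $D_k$, and put $\gamma_k=1+l_k\log a_k$.

Next we choose positions $e_k<f_k$, and we write $N_k=f_k\log a_k$, starting from $N_0=0$. Let $e_k$ be the least multiple of $l_k$ with $e_k\log a_k\ge N_{k-1}+1$. Let $f_k$ be a multiple of $l_k$ so large that the following hold.
\begin{itemize}
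\item[(G1)] $N_k\ge(k+1)(N_{k-1}+\gamma_k+\gamma_{k+1})$.
\item[(G2)] For each $b\in\B\setminus\{a_{k+1}\}$ with $b\le k+1$, the constants $n_0,\eta$ that Theorem~\ref{thm-indep} gives for $a_{k+1}$, $b$, $D_{k+1}$ and $r=k+1$ satisfy $N_k/\log b\ge n_0$ and $\sum_{n\ge N_k/\log b}2^{-\eta n}\le2^{-k}$.
\end{itemize}
By (G1), as $k\to\infty$,
\begin{equation}
0<e_k\log a_k-N_{k-1}\le\gamma_k=o(N_{k-1}),\qquad e_k\log a_k=o(N_k).
\label{eq-growth}
\end{equation}

Finally, let $I_0=[0,1)$. At stage $k$ we are given a half-open interval $I_{k-1}$ of length $2^{-N_{k-1}}$. Take the lexicographically first $w\in\Sigma_{a_k}^{e_k}$ with $0.w\in I_{k-1}$. The interval of $w$ is at most half as long as $I_{k-1}$, so its closure lies in $I_{k-1}$. Append to $w$ a total of $(f_k-e_k)/l_k$ fresh independent uniform blocks from $D_k$, and let $I_k$ be the interval of the resulting string. The intervals $I_k$ have exactly one common point $x$. For every $k$, this random number is $D_k$-distributed on $(e_k,f_k]$.

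\begin{lemma}
\label{lem-profile}
Almost surely, $\dFS^b(x)=d_b$ and $\dPD^b(x)=p_b$ for every base $b$.
\end{lemma}

\begin{lemma}
\label{lem-mass}
If $0<\alpha<\inf_bp_b$, then $\Pr[x\in J]\le|J|^\alpha$ for all sufficiently short intervals $J$.
\end{lemma}

Together with the two constraints, these lemmas give the main theorem.

\begin{theorem}
\label{thm-main}
Let $(d_b,p_b)_{b\ge2}$ be a family of pairs of real numbers. The set
\[
X=\{\,x\in[0,1)\ :\ \dFS^b(x)=d_b\text{ and }\dPD^b(x)=p_b\text{ for every integer }b\ge2\,\}
\]
is nonempty if and only if the family is admissible. In that case $\dH(X)=\inf_bp_b$.
\end{theorem}

Two special cases are worth recording.

\begin{corollary}
For every real $d\in[0,1]$ there is a number $x$ with $\dFS^b(x)=d$ and $\dPD^b(x)=d/2$ in every base $b$. These numbers form a set of Hausdorff dimension $d/2$.
\end{corollary}

\begin{corollary}
The functions $b\mapsto\dPD^b(x)$ that arise from absolutely normal numbers $x$ are exactly the functions into $[\frac12,1]$ that agree on dependent bases.
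\end{corollary}

\section{Conclusion}
\label{conclusion}

Within one base a stack can reduce the dimension by at most a factor of two, and dependent bases behave identically. We have seen that these are the only restrictions on the two dimensions of a real number, apart from $0\le\dPD^b\le\dFS^b\le1$. Our numbers are chosen at random, and we have not estimated the cost of producing their digits.

\begin{question}
Is there an absolutely normal number, computable in polynomial time, whose pushdown dimension is $1/2$ in every base?
\end{question}

The construction serves the bases one at a time, which suffices because \eqref{eq-loss} involves a limit inferior. Replacing it by a limit superior defines \emph{strong} pushdown dimension. For that notion, gamblers in different bases would have to win at the same scales.

\begin{question}
Is there an absolutely normal number whose strong pushdown dimension is $1/2$ in both base $2$ and base $3$?
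\end{question}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem-step}]
Let $v$ consist of those symbols of the original stack that are on top at some moment of the step, counting its first and last moments. The remainder $\sigma'$ is never exposed. Hence it does not affect the step, and the final stack is $u\sigma'$ with $u\neq\lambda$.

If $|v|=1$, then $u$ is determined by $q$, $v$ and the character read. Otherwise the last symbol $\gamma$ of $v$ is first exposed after the character has been read, in some state $q''$, and $u$ is determined by $(q'',\gamma)$. So only finitely many strings $u$ occur.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-power}]
Identify $\Sigma_{a^j}$ with $\Sigma_a^j$. Since $\loss_P(0,n]$ is nondecreasing in $n$, the limit inferior in \eqref{eq-loss} for base $a$ may be taken along multiples of $j$. It therefore suffices to convert a gambler $P$ over either alphabet into a gambler $P'$ of the same kind over the other, with $\pi_{P'}\ge\pi_P$ on $(\Sigma_a^j)^*$.

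Suppose first that $P$ is over $\Sigma_a^j$. When $P$ is stable in state $q$ with top symbol $\gamma$, the gambler $P'$ collects $j$ digits in its state without changing the stack. On each digit it bets the conditional probability under $\beta(q,\gamma)$ given the digits collected so far, or arbitrarily if these have probability $0$. On the $j$th digit it makes the transition of $P$, and then it copies the $\lambda$-transitions of $P$. The $j$ bets multiply to the bet of $P$. If $P$ is an FSG, so is $P'$.

Suppose now that $P$ is over $\Sigma_a$. In the stable configuration $(q,\sigma)$, we want $P'$ to bet a rational probability measure on $\Sigma_a^j$ that dominates $\pi_{q,\sigma}$, and then to make $j$ steps of $P$. For an FSG this is immediate. For a PDG the bet may depend on symbols deep in the stack, so we annotate the stack as in the predicting machines of \cite{hu}.

Let $\tau(\sigma)$ be the table of the values $\pi_{q,\sigma}(w)$ for all $q\in Q$ and $|w|\le j$. Each entry is $0$ or a product of at most $j$ bets, so there are finitely many tables. We claim that $\tau(\gamma\sigma)$ is determined by $\gamma$ and $\tau(\sigma)$. The run from $(q,\gamma\sigma)$ on $w$ does not depend on $\sigma$ until the stack first equals $\sigma$. If this never happens, the entry does not depend on $\sigma$. If it happens in state $q'$ with unread input $w'$, the entry is the product of the bets already placed times $\pi_{q',\sigma}(w')$. This proves the claim.

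Let $P'$ store, with each stack symbol, the table of the stack beneath it. By the claim, $P'$ can maintain these tables when the top symbol is replaced by a string, and its top symbol determines the table of the whole stack. So it can place the desired bet. It then stores the $j$ digits it has read in its state and simulates the $j$ steps of $P$ by $\lambda$-transitions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-half}]
Fix a PDG $P$ with finite loss on every prefix of $S$, and an integer $L\ge2$. We divide time into blocks and record which blocks pass information to which, as in the computation graphs of \cite{hpv}. Block $0$ is $\{0\}$, and block $j\ge1$ is $((j-1)L,jL]$.

\emph{Counting links.} A \emph{link} is a pair $(i,j)$ with $i<j$ such that some cell is born in block $i$ and dies in block $j$. By (C1), the cells of a link are consecutive in $\sigma_{(j-1)L}$. Let $v_{ij}$ be the string they hold. The prefix of $\sigma_{(j-1)L}$ that dies in block $j$ is the concatenation of the strings $v_{ij}$ in order of decreasing $i$.

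If $(i,j)$ and $(i',j)$ are links with $i'<i$, then every cell born in block $i$ is dead by time $jL$. For a given $i$ this can happen for only one $j$. Every other link has the least first coordinate among the links ending at its $j$. Hence there are at most $2M$ links with $j\le M$.

\emph{Guessing a link.} Let $s\le t$ be the birth times of the lowest and the highest cell of a link $(i,j)$. Both lie in block $i$, so $t-s<L$. The intervals $(s,t]$ of different links are disjoint. This is clear for different $i$. For links $(i,j)$ and $(i,j')$ with $j<j'$, the cells of the first lie above those of the second in $\sigma_{iL}$, so they were born no earlier.

Let $u$ be the string held by the cells born at time $s$. The lowest cell of the link is one of these, and it is alive at time $t$. By (C2), or trivially if $s=t$, the run from $(q_s,u)$ on $S(s,t]$ places the true bets and ends with a prefix of $\sigma_t$ that contains all the cells of the link. This prefix has length at most $cL$, and $v_{ij}$ is a substring of it.

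Define a subprobability $F$ on $\Gamma^*$ by the following experiment. Choose uniformly a tuple $(q,u,h,i_1,i_2)$ with $q\in Q$, $u\in\Gamma^*$, $1\le|u|\le c$, $0\le h<L$ and $1\le i_1\le i_2\le cL$. Draw $y\in\Sigma^h$ from the subprobability $\pi_{q,u}$. Output positions $i_1,\dots,i_2$ of the stack at the end of the run from $(q,u)$ on $y$, if they exist. The number of tuples is $T=O(L^3)$, with a constant depending only on $P$. We have shown that
\begin{equation}
-\log F(v_{ij})\le\loss_P(s,t]+\log T.
\label{eq-link}
\end{equation}

\emph{The finite-state gambler.} Define a subprobability on $\Sigma^L$ by
\[
R(w)=\frac1{|Q|}\sum_{q\in Q}\ \sum_{g\ge1}2^{-g}\sum_{v_1,\dots,v_g\in\Gamma^*}F(v_1)\cdots F(v_g)\,\pi_{q,v_1\cdots v_g}(w).
\]
For block $j$, keep only the term given by the state $q_{(j-1)L}$ and the strings $v_{ij}$. By (C2), its last factor is $2^{-\loss_P((j-1)L,jL]}$. Summing over $j$, and using \eqref{eq-link} and the disjointness of the intervals $(s,t]$, we get
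\[
\sum_{j=1}^M-\log R\big(S((j-1)L,jL]\big)\le2\,\loss_P(0,ML]+M\log|Q|+2M(1+\log T).
\]
Choose a positive rational probability measure $R'\ge R/2$ on $\Sigma^L$. Let $G$ be the FSG that remembers the part of the current block read so far and bets the conditional probabilities of $R'$. Its loss on an incomplete block is bounded. Therefore
\[
\liminf_{n\to\infty}\frac{\loss_G(0,n]}{n}\le2\liminf_{n\to\infty}\frac{\loss_P(0,n]}{n}+O\Big(\frac{\log L}{L}\Big).
\]
Let $L\to\infty$ and take the infimum over $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-indep}]
We show that one may take
\[
C_P=\log b+2+\log(4|Q|)+3c\log(2|\Gamma|)+4c,
\]
where $b$ is the size of the input alphabet of $P$. If $n-s\le n/r$, the event in the theorem is empty, since loss is nonnegative. So assume $n-s>n/r$. Write $S=x^{(b)}$.

Put $A=a^m$ and $\kappa=\lceil2\log A\rceil$. Choose a positive integer $L_0$ such that
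\begin{equation}
\kappa+6+\log L\le L/r\qquad\text{for all }L\ge L_0,
\label{eq-L}
\end{equation}
and put $L_i=r(\kappa+1)L_{i-1}$ for $1\le i\le r$. In Steps 1--4, $L$ is any one of $L_1,\dots,L_r$, and $K=\kappa L$. Note that
\begin{equation}
b^K\ge A^{2L\log b}\ge\max\big(A^2,\ A^{\lceil L\log b\rceil}\big).
\label{eq-K}
\end{equation}

\medskip\noindent\emph{Step 1: windows.}
Let $\mathcal T$ be the set of times $t\in\{s+K,\ s+K+L,\ s+K+2L,\dots\}$ with $t+L+K\le n$, and let $M=|\mathcal T|$. If $n_0$ is large, then
\begin{equation}
n-s-n/r\ \le\ n-s-(2\kappa+1)L\ \le\ ML\ \le\ n.
\label{eq-M}
\end{equation}
Since $n-s>n/r$, we can also make $M$ as large as we wish by increasing $n_0$. Identify $\Sigma_b^L$ with the integers modulo $b^L$. The \emph{window} at $t\in\mathcal T$ is
\[
W_t=S(t,t+L]=\lfloor b^{t+L}x\rfloor\bmod b^L.
\]

Let $\F_j$ be the $\sigma$-algebra generated by the first $e+jm$ base-$a$ digits of $x$, and let $x_j$ be $x$ truncated to these digits. For $t\in\mathcal T$, let $j=j(t)\ge0$ be least with $a^{e+jm}\ge b^{t-K}$. Since $a^e\le b^{t-K}$, we can write
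\[
b^{t-K}a^{-(e+jm)}=A^{-\varphi_t}\qquad\text{with }0\le\varphi_t<1.
\]
The numbers $j(t)$ and $\varphi_t$ are not random. When $t$ increases by $L$, the number $\varphi_t$ changes modulo $1$ by $-L\log b/\log A$, which is irrational.

Let $J$ be least with $A^J\ge b^{K+L}$. By \eqref{eq-K},
\begin{equation}
b^{t+L}\le a^{e+(j+J)m}<A^2b^{t+L}\le b^{t+L+K}\le a^f.
\label{eq-J}
\end{equation}
So blocks $j+1,\dots,j+J$ lie within $(e,f]$. It also follows that
\begin{equation}
j(t)+J\le j(t')\qquad\text{whenever }t'\ge t+(2\kappa+1)L.
\label{eq-gap}
\end{equation}
Define $V_t=\lfloor b^{t+L}x_{j+J}\rfloor\bmod b^L$. It is $\F_{j+J}$-measurable. By the first inequality in \eqref{eq-J}, $W_t$ equals $V_t$ or $V_t+1$ modulo $b^L$.

\medskip\noindent\emph{Step 2: on average, a window has nearly full entropy given the distant past.}
We have $x_{j+J}=x_j+a^{-(e+jm)}y$. Here $y\in[0,1)$ is independent of $\F_j$, and its base-$a$ expansion consists of $J$ independent uniform blocks from $D$. Thus
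\[
b^tx_{j+J}=b^tx_j+b^KA^{-\varphi_t}y.
\]
Let $y'$ be an independent copy of $y$, let $\|\cdot\|$ denote distance to the nearest integer, and put
\[
g(\varphi)=\Pr\big[\,\|b^KA^{-\varphi}(y-y')\|\le b^{-L}\,\big]\qquad(0\le\varphi<1).
\]
This is a positive step function that depends only on $a,b,D,L$. The value of $V_t$ confines $b^tx_{j+J}\bmod1$ to an interval of length $b^{-L}$. Hence
\begin{equation}
\sum_w\Pr[V_t=w\mid\F_j]^2\le g(\varphi_t).
\label{eq-collision}
\end{equation}

To estimate the integral of $g$, put $J_0=\lceil L\log b\rceil$. By \eqref{eq-K}, $J_0\le J$. Given $y'$, the inequality $|y-y'|<A^{-J_0}$ leaves at most three possibilities for the string formed by the first $J_0$ blocks of $y$. So this inequality has probability at most $3|D|^{-J_0}\le3b^{-L}$.

If instead $|y-y'|\ge A^{-J_0}$, then $\xi=b^K|y-y'|\ge1$ by \eqref{eq-K}. The set of $\theta\in[0,1]$ with $\|\xi\theta\|\le b^{-L}$ then has length at most $(\xi+2)\cdot2b^{-L}/\xi\le6b^{-L}$. For uniform $\varphi$, the variable $\theta=A^{-\varphi}$ has density at most $A/\ln A\le2A$. Therefore
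\[
\int_0^1g\le(3+12A)b^{-L}\le14Ab^{-L}.
\]
By equidistribution of rotations, $\frac1M\sum_{t\in\mathcal T}g(\varphi_t)\le16Ab^{-L}$ once $n_0$ is large. The convergence is uniform in the starting point, so $n_0$ does not depend on $e$ or $s$. Jensen's inequality now gives
\begin{equation}
\sum_{t\in\mathcal T}-\log g(\varphi_t)\ge M(L\log b-\log A-4).
\label{eq-entropy}
\end{equation}

\medskip\noindent\emph{Step 3: a forecast made from the distant past.}
The integer $\lfloor b^{t-K}x\rfloor$ is $\lfloor b^{t-K}x_j\rfloor$ or $\lfloor b^{t-K}x_j\rfloor+1$. So $\F_j$ determines two candidates for $S_{t-K}$. Let $\rho_0,\rho_1$ be the stacks of $P$ after reading them. We use the empty stack if a candidate is out of range or the run on it fails. For $w\in\Sigma_b^L$, put
\[
R_t(w)=\sum_{i\in\{0,1\}}\ \sum_{q\in Q}\ \sum_{v\in\Gamma^*}\ \sum_{h\ge0}\
\frac{\pi_{q,\,v\rho_i[h+1..]}(w)}{4|Q|\,(2|\Gamma|)^{|v|}\,(h+1)(h+2)}.
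\]
In words, we guess how many cells were removed from the old stack and which string was put on top. The weights sum to $1$, so $R_t$ is an $\F_j$-measurable subprobability. So is
\[
R'_t(w)=\tfrac13\big(R_t(w)+R_t(w+1)+b^{-L}\big).
\]
Put $Z_t=-\log R'_t(V_t)$. This variable is $\F_{j+J}$-measurable, and
\[
0\le Z_t\le L\log b+2,\qquad-\log R_t(W_t)\ge Z_t-2,\qquad\E[Z_t\mid\F_j]\ge-\log g(\varphi_t).
\]
The last inequality follows from \eqref{eq-gibbs} and \eqref{eq-collision}.

Split $\mathcal T$ into $2\kappa+1$ arithmetic progressions of difference $(2\kappa+1)L$. By \eqref{eq-gap}, the variables $Z_t-\E[Z_t\mid\F_{j(t)}]$ are martingale differences along each progression. Each progression has at most $n$ terms. By Azuma's inequality, the sum of these variables over all of $\mathcal T$ is at least $-n/r$, except with probability at most
\[
(2\kappa+1)\exp\Big(-\frac{n}{2r^2(2\kappa+1)^2(L\log b+2)^2}\Big).
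\]
Summed over the $r$ values of $L$, this is at most $2^{-\eta n}$, for suitable $\eta>0$ and $n_0$ depending only on $a,b,D,r$. Also $M(\log A+6)\le n/r$, by \eqref{eq-L} and \eqref{eq-M}. Combining these facts with \eqref{eq-entropy}, we find that with probability at least $1-2^{-\eta n}$,
\begin{equation}
\sum_{t\in\mathcal T}-\log R_t(W_t)\ge ML\log b-\frac{2n}{r}\qquad\text{for every }L\in\{L_1,\dots,L_r\}.
\label{eq-good}
\end{equation}
From now on, fix an $x$ that satisfies \eqref{eq-good}. We may assume $\pi_P(S_n)>0$, since otherwise $\loss_P(s,n]=\infty$.

\medskip\noindent\emph{Step 4: comparing the gambler with the forecast.}
For $t\in\mathcal T$, let $H_t$ be the number of cells of $\sigma_{t-K}$ that die in $(t-K,t]$. Let $Y_t$ be the number of cells that are born in $(t-K,t]$ and die in $(t,t+L]$. By (C2),
\[
\sigma_t=u\,\sigma_{t-K}[H_t+1..],
\]
where $u$ consists of the surviving cells born in $(t-K,t]$. Let $v$ be the prefix of $u$ of length $Y_t$.

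The run from $(q_t,\ v\,\sigma_{t-K}[H_t+1..])$ on $W_t$ places the true bets. Indeed, if $v=u$, this is the true configuration. If $v\neq u$, then $v$ is exactly the prefix of $\sigma_t$ that dies in $(t,t+L]$, and (C2) applies. Since $\sigma_{t-K}$ is $\rho_0$ or $\rho_1$, this run is one of the terms of $R_t(W_t)$. Hence
\begin{equation}
\loss_P(t,t+L]\ge-\log R_t(W_t)-\log(4|Q|)-Y_t\log(2|\Gamma|)-2\log(H_t+2).
\label{eq-compare}
\end{equation}

At most $c(n+1)\le2cn$ cells are born by time $n$, and each time lies in at most $\kappa$ of the intervals $(t-K,t]$. So $\sum_tH_t\le2\kappa cn$. Using $\log(H+2)\le\log L+(H+2)/L$ and then \eqref{eq-L}, we obtain
\begin{equation}
\sum_{t\in\mathcal T}2\log(H_t+2)\le\frac nL\,(2\log L+4\kappa c+4)\le\frac{4cn}{r}.
\label{eq-H}
\end{equation}

\medskip\noindent\emph{Step 5: choosing the scale.}
It remains to bound $\sum_tY_t$. We sort the cells by lifetime, in the spirit of the overlap argument of \cite{ca}. The $r$ ranges
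\[
\big(L_i/r,\ (\kappa+1)L_i\big]=\big((\kappa+1)L_{i-1},\ (\kappa+1)L_i\big],\qquad1\le i\le r,
\]
are disjoint. So for some $i$, at most $2cn/r$ of the cells that die by time $n$ have their lifetime in the $i$th range. Take $L=L_i$. This choice depends on $x$, which is harmless because \eqref{eq-good} holds at every scale.

A cell counted by $Y_t$ has lifetime at most $(\kappa+1)L$, and it is counted for only one $t$. If its lifetime is at most the integer $L/r$, then it was born in $(t-L/r,t]$. There are at most $cL/r$ such cells for each $t$. Therefore
\begin{equation}
\sum_{t\in\mathcal T}Y_t\le\frac{2cn}{r}+\frac{McL}{r}\le\frac{3cn}{r}.
\label{eq-Y}
\end{equation}

The windows are disjoint and lie in $(s,n]$. Sum \eqref{eq-compare} over $\mathcal T$, and use \eqref{eq-good}, \eqref{eq-H}, \eqref{eq-Y} and $M\le n/r$. This gives
\[
\loss_P(s,n]\ge ML\log b-\big(2+\log(4|Q|)+3c\log(2|\Gamma|)+4c\big)\frac nr.
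\]
By \eqref{eq-M}, the right side is at least $(n-s)\log b-C_Pn/r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-own}]
Suppose that $U$ is uniform on a finite set $\Omega$, and that $\Phi\ge0$ has sum at most $\Lambda$ on $\Omega$. By Markov's inequality,
\begin{equation}
\Pr\big[-\log\Phi(U)<\log|\Omega|-\log\Lambda-\varepsilon n\big]\le2^{-\varepsilon n}.
\label{eq-markov}
\end{equation}
The positions $(e,n]$ contain $M=\lfloor(n-e)/m\rfloor$ complete blocks, and $Mm\ge n-e-m$.

For the first bound, condition on the first $e$ digits. If the loss on them is infinite, there is nothing to prove. Otherwise apply \eqref{eq-markov} with $\Omega=D^M$, $\Phi=\pi_{q_e,\sigma_e}$ and $\Lambda=1$.

For the second bound, put $F(y)=\sum_{q\in Q}\pi_{q,z}(y)$, computed for $G$. The sum of $F$ over the strings of any fixed length is at most $|Q|$. If the blocks are $0^{m_0}u_iw_i\overline{w_i}$, then
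\[
\loss_G(e,n]\ge-\log\prod_{i=1}^MF(u_iw_i)-\log\prod_{i=1}^MF(\overline{w_i}).
\]
The tuple $(u_iw_i)_i$ is uniform on a set of size $a^{M(m_1+m_2)}$, and the tuple $(\overline{w_i})_i$ is uniform on a set of size $a^{Mm_2}$. Apply \eqref{eq-markov} to each product with $\Lambda=|Q|^M$, and take a union bound. Except with probability $2\cdot2^{-\varepsilon n}$, the loss is at least $d(D)Mm\log a-2M\log|Q|-2\varepsilon n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-upper}]
Call the strings in $\Sigma_a^h$ \emph{letters}. By the first construction in the proof of Lemma~\ref{lem-power}, it suffices to describe gamblers that read one letter at a time.

The gambler $G_h$ always bets $1/2$ on $0^h$ and spreads the other $1/2$ uniformly. It loses at most $1$ on the letter $0^h$, and at most $1+h\log a$ on any letter. At most $(e+d(D)f)/h$ letters of $S_f$ differ from $0^h$. This proves the first bound.

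The stack symbols of $P_h$ are $z$ and the letters. On reading $y$, it pops if the top symbol is $\overline y$, and otherwise it pushes $y$. It bets $1/4$ on $0^h$, bets $1/4$ on the reverse of the top symbol (on $0^h$ if that symbol is $z$), and spreads $1/2$ uniformly. So it loses at most $2$ on a letter that equals $0^h$ or causes a pop, and at most $2+h\log a$ on any letter.

The stack never contains a letter next to its reverse. From any such stack, reading $y$ and then $\overline y$ restores the stack, and exactly one of the two moves is a pop. Indeed, if $y$ is pushed, then $\overline y$ pops it. If $y$ pops $\overline y$, then the new top symbol is not $y$, so reading $\overline y$ pushes $\overline y$ back.

Now write $w=y_1\cdots y_g$ in letters, so that $\overline w=\overline{y_g}\cdots\overline{y_1}$. By induction outward from the middle of $w\overline w$, the stack just before $\overline{y_i}$ is read equals the stack just after $y_i$ was read. So exactly $g$ of these $2g$ letters cause pops. In each block from $D$, at most $(m_1+m_2)/h$ letters therefore differ from $0^h$ and cause no pop. There are at most $(e+p(D)f)/h$ such letters in $S_f$, which proves the second bound.
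\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-profile}]
By Lemma~\ref{lem-power} and the countability of $\B$, it suffices to treat one base $b\in\B$.

\emph{Upper bounds.} Fix $h$. For each of the infinitely many $k\ge h$ with $a_k=b$, Lemma~\ref{lem-upper} applies to $x^{(b)}$, $D_k$, $e_k$ and $f_k$. By \eqref{eq-growth}, $e_k/f_k\to0$. So \eqref{eq-loss} and \eqref{eq-approx} give
\[
\dFS^b(x)\le d_b+\frac{2}{h\log b},\qquad\dPD^b(x)\le p_b+\frac{2}{h\log b}.
\]
Let $h\to\infty$.

\emph{Lower bounds.} Fix a rational $\varepsilon>0$ and a gambler $P$ over $\Sigma_b$. Put $\rho=d_b$ if $P$ is an FSG, and $\rho=p_b$ otherwise. In base $b$, stage $k$ corresponds to the positions between
\[
s_k=\Big\lceil\frac{e_k\log a_k}{\log b}\Big\rceil\qquad\text{and}\qquad t_k=\Big\lfloor\frac{N_k}{\log b}\Big\rfloor.
\]
By \eqref{eq-growth}, we have $0<s_k-t_{k-1}=o(t_{k-1})$, $s_k=o(t_k)$ and $l_k=o(s_k)$. We claim that almost surely, for all large $k$,
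\begin{equation}
\loss_P(s_k,n]\ge\rho\,(n-s_k)\log b-3\varepsilon n\qquad\text{for all }n\in[s_k,t_k].
\label{eq-stage}
\end{equation}

Consider first the stages $k\ge b$ with $a_k\ne b$. By Theorem~\ref{thm-indep} and condition (G2) for $k-1$, the probability that
\[
\loss_P(s_k,n]<(n-s_k)\log b-C_Pn/k
\]
for some $n\in[s_k,t_k]$ is at most $2^{-(k-1)}$. Since $\rho\le1$ and $C_P/k\to0$, the Borel--Cantelli lemma gives \eqref{eq-stage} for these stages.

For the stages with $a_k=b$ we have $s_k=e_k$ and $t_k=f_k$, and Lemma~\ref{lem-own} applies. The ranges $[s_k,t_k]$ are disjoint, so the exceptional probabilities sum to at most $\sum_n2\cdot2^{-\varepsilon n}<\infty$. Almost surely, only finitely many of the exceptional events occur. Now \eqref{eq-stage} follows from \eqref{eq-approx}, $l_k=o(s_k)$ and $l_k\to\infty$. This proves the claim.

Given a large $n$, choose $k$ with $t_{k-1}<n\le t_k$. Consider the intervals $(s_{k-1},t_{k-1}]$ and $(s_k,n]$, omitting the second if $n<s_k$. They are disjoint, and they miss at most $s_{k-1}+(s_k-t_{k-1})=o(n)$ of the first $n$ positions. Applying \eqref{eq-stage} to each of them gives
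\[
\loss_P(0,n]\ge\rho\,n\log b-6\varepsilon n-o(n).
\]
Almost surely this holds for all of the countably many pairs $(P,\varepsilon)$. Since $d_b\ge p_b$, it follows from \eqref{eq-loss} that $\dFS^b(x)\ge d_b$ and $\dPD^b(x)\ge p_b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-mass}]
Put $p_*=\inf_bp_b$. A \emph{level} is a moment of the construction at which $i\ge0$ blocks have been appended in some stage $k$. Its \emph{depth} is $N=(e_k+il_k)\log a_k$. At this level, different sequences of choices give disjoint intervals of length $2^{-N}$, all belonging to one grid, and $x$ lies in the interval that was chosen.

Counting only the choices made in stages $k-1$ and $k$, each of these intervals contains $x$ with probability at most $2^{-\Theta}$, where
\[
\Theta=p(D_{k-1})\,(N_{k-1}-e_{k-1}\log a_{k-1})+p(D_k)\,(N-e_k\log a_k).
\]
By \eqref{eq-growth}, the two differences in parentheses add up to $N-o(N)$. So \eqref{eq-approx} gives $\Theta\ge(p_*-o(1))N$. Also by \eqref{eq-growth}, the depth of the next level is $N+o(N)$.

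Given an interval $J$ of length $2^{-T}$, take the last level of depth $N\le T$. Then $N=(1-o(1))T$ as $T\to\infty$, and $J$ meets at most two intervals of that level. Hence $\Pr[x\in J]\le2\cdot2^{-(p_*-o(1))T}$, which is at most $|J|^\alpha$ for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
If $X$ is nonempty, then the family is admissible by Lemmas~\ref{lem-power} and~\ref{lem-half} and the inequalities $0\le\dPD\le\dFS\le1$.

Conversely, suppose that the family is admissible. By Lemma~\ref{lem-profile}, the random number of Section~\ref{construction} lies in $X$ almost surely, so $X$ is nonempty. Lemma~\ref{lem-mass} and the mass distribution principle give $\dH(X)\ge\inf_bp_b$.

For the reverse inequality, fix a base $b$ and a real $\alpha>p_b$. For a PDG $P$ over $\Sigma_b$, let $X_P$ be the set of $x$ such that $\pi_P(w)\ge b^{-\alpha|w|}$ for infinitely many prefixes $w$ of $x^{(b)}$. By \eqref{eq-loss}, the countably many sets $X_P$ cover $X$. At most $b^{\alpha n}$ strings $w$ of length $n$ satisfy $\pi_P(w)\ge b^{-\alpha n}$. For each $n_1$, the intervals of these strings with $n\ge n_1$ cover $X_P$. For every $\alpha'>\alpha$, the sum $\sum_{n\ge n_1}b^{\alpha n}b^{-\alpha'n}$ tends to $0$ as $n_1\to\infty$. Hence $\dH(X_P)\le\alpha$ for each $P$, and so $\dH(X)\le\alpha$. Since $b$ and $\alpha>p_b$ were arbitrary, $\dH(X)\le\inf_bp_b$.
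\end{proof}

\end{document}
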